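# Summarizing a User-Item Matrix Without Enumerating Itemsets: An Algorithm and a Nearly Matching Sum-of-Squares Lower Bound

Claude

*Autonomous unpublished manuscript*

Group Utility Maximization (GUM) asks for $k$ lists of $l$ items, where each user receives the utility of their best list. For a nonnegative $N\times M$ matrix, the Greedy algorithm of Wang, Wang, Long and Miao has a constant approximation ratio, but it examines $\binom Ml$ itemsets. We study what can be guaranteed with a smaller exponent. The answer is governed by
$$\Gamma(k,L)=\min_{t=0,1,2,\dots}\max\{k,L^t\}^{1/(t+1)}.$$
For nonnegative matrices and each $s<l$, we give a combinatorial algorithm with ratio $6\Gamma(k,\lceil l/s\rceil)$. For $s=1$ and $k\le l^{O(1)}$ it runs in polynomial time. In particular, ratio $O(\sqrt{k+l})$ takes time $O(kNM^2)$. We then prove that, for all $k$ and $a<l$, level $a$ of the sum-of-squares hierarchy has integrality gap $\Omega(\Gamma/\log^2 2\Gamma)$, where $\Gamma=\Gamma(k,l/a)$. The gap is $O(\Gamma\log 2\Gamma)$ once $a\ge 3+2\log_2\Gamma$. The lower bound is unconditional and holds on large random 0/1 matrices. It concerns this hierarchy and is not an NP-hardness result.

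CCS Concepts: • **Theory of computation** → Approximation algorithms analysis; Semidefinite programming.

Additional Key Words and Phrases: Group utility maximization, Catalog segmentation, Integrality gap

## 1 INTRODUCTION

A large table of ratings can be described by a few short lists of items, one for each group of users. Wang et al. [16] formulate the choice of these lists as the GUM problem and give two algorithms for it.

### 1.1 Motivation

Throughout, matrices are nonnegative and approximation ratios are written as numbers at least 1. The Greedy algorithm of [16] has ratio $e/(e-1)$, but the list length $l$ appears in the exponent of its running time. Their $k$-max algorithm avoids this enumeration. It is only guaranteed to match the $l$ most popular items, which gives ratio $k$. We ask how much lies between these extremes.

**Example 1.** Let $k=l$. For each item $c$, weight the users by how much they like $c$, and take the top $l$ items under these weights. We show that a greedy algorithm built on these $M$ candidates per round has ratio $O(\sqrt l)$. We also show that every constant level of the sum-of-squares (SOS) hierarchy overestimates the optimum of some matrix by a factor $\Omega(\sqrt l/\log l)$. □

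For $k=\lceil l^\kappa\rceil$, both bounds become $l^{\gamma(\kappa)\pm o(1)}$, where $\gamma(\kappa)=\min_t \max\{\kappa,t\}/(t+1)$. This exponent is a staircase, which alternately rises and stays flat (Table 1).

Table 1. The first steps of the staircase.

| $\kappa$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac43]$ | $[\frac43,2]$ | $[2,\frac94]$ | $[\frac94,3]$ |
|---|---|---|---|---|---|---|
| $\gamma(\kappa)$ | $\kappa$ | $1/2$ | $\kappa/2$ | $2/3$ | $\kappa/3$ | $3/4$ |

### 1.2 Contributions

1. (Section 4) We give the Anchored Greedy algorithm, which trades running time for utility on nonnegative matrices. Its guarantee holds against the SOS relaxation, so it also bounds the integrality gap from above.
2. (Section 5) We prove a general sampling theorem. If a few variables reveal little about any other variable, then restricting the variables to sufficiently long random lists of values leaves a valid SOS solution.
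3. (Section 6) We deduce an SOS lower bound for all $k$, $l$ and levels $a<l$. It matches the upper bound up to polylogarithmic factors in $\Gamma$ when $a\ge3+2\log_2\Gamma$. In particular, a constant gap for all $k$ needs level $\Omega(l)$, the same order as the exponent of Greedy.

## 2 RELATED WORK

**Catalog segmentation.** GUM on 0/1 matrices is the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [10], who study dense instances and a general greedy scheme. Semidefinite programming helps for two catalogs that each hold at least half of the items [7, 18]. Basu Roy et al. [3] study group formation under aggregate voting, which includes this objective, and conjecture that it has no constant-factor approximation. For general nonnegative matrices, the best polynomial-time ratio in terms of $k$ and $l$ that we know from earlier work is the elementary $O(\min\{k,l\})$.

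**Densest subgraphs.** Intersecting the neighborhoods of a few guessed vertices, and guessing sets to trade time for quality, are ideas of Bhaskara et al. [4]. We adapt them to the marginal gains of a weighted objective. Gaps matching their threshold are known for the Sherali–Adams [5] and SOS [8] hierarchies. Those results concern a single subgraph and measure the gap by the size of the graph. Our bounds depend only on $k$, $l$ and the level.

**SOS lower bounds.** Reweighting by the likelihood of a planted model is the idea behind pseudo-calibration [2]. Limited independence is a standard source of SOS lower bounds [11]. Repairing nearly feasible solutions by smoothing appears in [14], and subsampling the variables of a relaxation is studied in [1]. Our condition on the length of the random lists resembles Wyner's soft covering lemma [17]. The new ingredient in Section 5 is the proof of positivity, which samples the values of one variable at a time and uses a Schur complement to avoid any loss of level.

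## 3 PROBLEM STATEMENT

### 3.1 Definitions

Let $\mathcal D=(r_{ic})\in\mathbb R_{\ge0}^{N\times M}$, with $M\ge l$. For a set $X$ of items, write $g_i(X)=\sum_{c\in X}r_{ic}$. Write $z^+=\max\{z,0\}$.

**Definition 1 (GUM [16]).** A *summary* $\mathbb X$ consists of $k$ sets $X_1,\dots,X_k$ of $l$ items each. Its utility is $f(\mathbb X)=\sum_i\max_j g_i(X_j)$. The maximum utility is $f^*$.

We allow repeated sets, since replacing a duplicate never lowers $f$.

To define the relaxation, give each user $i$ a variable $\omega_i\in[k]$, and each *slot* $(j,h)\in[k]\times[l]$ a variable $\omega_{jh}\in[M]$. Put $u_{ij}=\mathbf 1[\omega_i=j]$ and $x_{jhc}=\mathbf 1[\omega_{jh}=c]$. A function has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ variables.

**Definition 2 (SOS relaxation, cf. [12]).** A *level-$a$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2a$ such that:

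- (P1) $\tilde{\mathbb E}[1]=1$;
- (P2) $\tilde{\mathbb E}[\phi^2]\ge0$ whenever $\deg\phi\le a$;
- (P3) $\tilde{\mathbb E}[x_{jhc}x_{jh'c}\,\phi]=0$ whenever $h\ne h'$ and $\deg\phi\le2a-2$.

Let $\mathrm{SOS}_a$ be the maximum of $\tilde{\mathbb E}\sum_{i,j,h,c}r_{ic}u_{ij}x_{jhc}$. Let $\mathrm{gap}_a(k,l)$ be the supremum of $\mathrm{SOS}_a/f^*$ over all nonzero nonnegative matrices.

This is a semidefinite program of size $(kNM)^{O(a)}$, and $\mathrm{SOS}_a\ge f^*$. Applying (P2) to $\sqrt\psi\,\phi$ gives a fact that we use repeatedly:

- (P4) $\tilde{\mathbb E}[\psi\phi^2]\ge0$ if $\psi\ge0$ depends on at most $d$ variables and $\deg\phi\le a-d$.

### 3.2 Properties

For real $L>1$, let $q_0$ be the least positive integer with $L^{q_0}\ge k$. Define
$$q=q(k,L)=\min\{q_0,\lceil\log_2L\rceil\},\qquad \Gamma'=\min\{k^{1/q},L^{q/(q+1)}\}.$$

**Lemma 1.** *Let $\Gamma=\Gamma(k,L)$.*

- *(i) If $q=q_0$, then $\Gamma=\Gamma'$, and the minimum defining $\Gamma$ is attained at some $t\le q$.*
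- *(ii) If $q<q_0$, then $\Gamma$ and $\Gamma'$ both lie in $[L/2,L]$.*
- *(iii) $q\le1+2\log_2\Gamma$.*

*Proof.* The $t$-th term is $k^{1/(t+1)}$ for $t<q_0$ and $L^{t/(t+1)}$ for $t\ge q_0$. Hence $\Gamma=\min\{k^{1/q_0},L^{q_0/(q_0+1)}\}$, which gives (i). Since $k\ge L^{q_0-1}$, we also have $L^{1-1/q_0}\le\Gamma\le L$.

If $q<q_0$, then $L^{1/q}\le2$ and $k^{1/q}\ge L$, which gives (ii). If $q\ge2$, then $\Gamma\ge\sqrt L$ and $q\le1+\log_2L$, which gives (iii). □

## 4 ANCHORED GREEDY ALGORITHM

Fix integers $1\le s<l$ and $t\ge0$. In this section $L=\lceil l/s\rceil\ge2$ and $L'=\lfloor l/s\rfloor\ge L/2$. An *anchor* is a nonempty set of at most $s$ items.

The algorithm keeps a baseline $b_i$ for each user. Relative to the current baselines, define
$$\mathrm{gain}(X)=\sum_i(g_i(X)-b_i)^+,\qquad p_i(Y)=\min\{1,g_i(Y)/b_i\},$$
with $p_i(Y)=1$ if $b_i=0$. To *accept* a set $X$ means to replace each $b_i$ by $\max\{b_i,g_i(X)\}$.

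**Algorithm 1: Anchored Greedy**

1. Set all $b_i=0$.
2. *Phase 1.* Repeat $kL'$ times: accept an anchor of largest gain. Then merge these anchors, $L'$ at a time, and pad each union to $l$ items. Call the resulting summary $\mathbb X^1$.
3. *Phase 2.* Keeping the baselines, repeat $k$ times:
   - For each sequence $T$ of at most $t$ anchors, including the empty sequence, put $w_i^T=\prod_{Y\in T}p_i(Y)$. Let $X^T$ be the $l$ items with largest $\sum_iw_i^Tr_{ic}$.
   - Accept an $X^T$ of largest gain and add it to $\mathbb X^2$.
4. Return the better of $\mathbb X^1$ and $\mathbb X^2$.

**Time complexity.** There are at most $M^s$ anchors and $O(M^{st})$ sequences. The algorithm therefore uses $O(klNM^s+kNM^{st+1})$ arithmetic operations.

### 4.1 Approximation Factor

**Theorem 1.** *Let $U$ be the utility returned by Algorithm 1 on a nonnegative matrix. For every $a\ge s(t+1)+1$,*
$$f^*\le\mathrm{SOS}_a\le\Big(2+2\min\big\{L,\,(k+L^t)^{1/(t+1)}\big\}\Big)U.$$

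*Proof.* The accepted gains sum to at most $f(\mathbb X^1)\le U$ in Phase 1, and to at most $f(\mathbb X^2)\le U$ in Phase 2. Fix a round of Phase 2 whose gain is at most $U/k$, and use the baselines at its start. Gains only decrease as baselines grow, so
$$\sum_ib_i\le2U,\qquad \mathrm{gain}(Y)\le \frac U{kL'}\quad\text{for every anchor }Y.\tag{1}$$
Let $\xi\in[0,1]^M$ have sum $l$. For every sequence $T$ of at most $t$ anchors, the choice of $X^T$ and the bounds $0\le w_i^T\le1$ give
$$\sum_iw_i^T\Big(\sum_cr_{ic}\xi_c-b_i\Big)\le\sum_iw_i^T\big(g_i(X^T)-b_i\big)\le\mathrm{gain}(X^T)\le\frac Uk.\tag{2}$$

*Step 1: truncation.* Take any level-$a$ pseudo-expectation. Split the slots of each group $j$ into $L$ nonempty blocks of at most $s$ slots. Let $Y_{je}$ be the set of items in block $e$, viewed as a function of $\omega$. Put
$$G_{ij}=\sum_{h,c}r_{ic}x_{jhc},\qquad P_{ij}=\sum_{e=1}^Lp_i(Y_{je}).$$
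By (P3), assignments that repeat an item within a block contribute zero below. We may therefore identify $G_{ij}$ with $\sum_eg_i(Y_{je})$.

We have $g_i(Y)=b_ip_i(Y)+(g_i(Y)-b_i)^+$. So (P4) and (1) bound the objective by
$$V+\sum_{j,e}\tilde{\mathbb E}[\mathrm{gain}(Y_{je})]\le V+2U,\qquad\text{where } V=\sum_{i,j}b_i\tilde{\mathbb E}[u_{ij}P_{ij}].$$
Since $p_i\le1$ and $\sum_ju_{ij}=1$, we have $V\le2LU$. It remains to prove $V\le2\sigma U$ for $\sigma=(k+L^t)^{1/(t+1)}$.

*Step 2: moments.* Fix $j$ and put $\mu_d=\sum_ib_i\tilde{\mathbb E}[P_{ij}^d]$. For $d\le t$, expand $P_{ij}^d=\sum_{\mathbf e\in[L]^d}w_i^{T_{\mathbf e}}$, where $T_{\mathbf e}=(Y_{je_1},\dots,Y_{je_d})$. Using $b_ip_i(Y)\le g_i(Y)$ and (P4),
$$\mu_{d+1}-\mu_d\le\sum_{\mathbf e\in[L]^d}\tilde{\mathbb E}\sum_iw_i^{T_{\mathbf e}}(G_{ij}-b_i).\tag{3}$$

Fix $\mathbf e$, and let $\psi$ be the indicator of one assignment to the blocks $e_1,\dots,e_d$. This assignment determines $T_{\mathbf e}$. Put $x_{jc}=\sum_hx_{jhc}$. By (P3) and (P4),
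$$\tilde{\mathbb E}[\psi x_{jc}]\ge0,\qquad\tilde{\mathbb E}[\psi(1-x_{jc})]=\tilde{\mathbb E}[\psi(1-x_{jc})^2]\ge0.$$
If $\tilde{\mathbb E}[\psi]=0$, the assignment therefore contributes zero to (3). Otherwise the vector $\xi_c=\tilde{\mathbb E}[\psi x_{jc}]/\tilde{\mathbb E}[\psi]$ lies in $[0,1]^M$ and has sum $l$. By (2), the assignment contributes at most $\tilde{\mathbb E}[\psi]U/k$.

Summing gives $\mu_{d+1}\le\mu_d+L^dU/k$. As $\mu_0\le2U$ and $L\ge2$, we get $\mu_{t+1}\le2U+2L^tU/k$. Summing over $j$,
$$\sum_{i,j}b_i\tilde{\mathbb E}[P_{ij}^{t+1}]\le2U\sigma^{t+1}.\tag{4}$$

*Step 3: from moments to utility.* By the AM–GM inequality, the polynomial
$$\chi(z)=\frac{t\sigma}{t+1}+\frac{z^{t+1}}{(t+1)\sigma^t}-z$$
is nonnegative on $[0,\infty)$. Every such polynomial equals $\chi_0(z)+z\chi_1(z)$, where $\chi_0,\chi_1$ are sums of squares and neither summand has degree above that of $\chi$ [13, Part VI].

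Now $P_{ij}$ is a sum of nonnegative functions of at most $s$ variables. Hence (P4) gives both $\tilde{\mathbb E}[u_{ij}\chi(P_{ij})]\ge0$ and $\tilde{\mathbb E}[(1-u_{ij})P_{ij}^{t+1}]\ge0$. With (1) and (4),
$$V\le\frac{t\sigma}{t+1}\,2U+\frac{2U\sigma^{t+1}}{(t+1)\sigma^t}=2\sigma U.\qquad\square$$

### 4.2 Choice of Parameters

**Corollary 1.** *For nonnegative matrices:*

- *(i) Ratio $2+2\sqrt{k+l}$ is achievable in time $O(kNM^2)$.*
- *(ii) For $s<l$, ratio $6\Gamma(k,\lceil l/s\rceil)$ is achievable in time $O(kNM^{sq+1})$, where $q=q(k,\lceil l/s\rceil)$.*
- *(iii) If $a<l$, $q=q(k,l/a)$ and $a\ge q+2$, then $\mathrm{gap}_a(k,l)\le22q\,\Gamma(k,l/a)$.*

*Proof.* For (i), take $s=t=1$, or use Greedy if $l=1$. For (ii), Lemma 1 gives some $t\le q$ for which the minimum in Theorem 1 is at most $2\Gamma$.

For (iii), take $s=\lfloor(a-1)/(q+1)\rfloor\ge a/(2q+2)$. Then $\lceil l/s\rceil\le5q\,l/a$, and Theorem 1 applies to every $t\le q$. By Lemma 1, one of these values makes its minimum at most $10q\,\Gamma(k,l/a)$. □

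## 5 SAMPLING THEOREM

This section does not depend on GUM. Let $(\omega_v)_{v\in\mathcal V}$ be finitely many jointly distributed variables with finite ranges and marginals $\pi_v$. A *partial assignment* $\alpha$ fixes $|\alpha|$ of them and has probability $\Pr[\alpha]$.

Fix $\mathcal S\subseteq\mathcal V$. For each $v\in\mathcal S$, draw $m$ samples from $\pi_v$, all independently, and put
$$\eta_v(c)=\frac{\text{number of samples for }v\text{ equal to }c}{m\,\pi_v(c)}.$$
For $v\notin\mathcal S$ put $\eta_v\equiv1$. Define
$$y(\alpha)=\Pr[\alpha]\prod_{v\in\operatorname{dom}\alpha}\eta_v(\alpha_v),$$
and set $y(\alpha\cup\beta)=0$ when $\alpha$ and $\beta$ conflict. Let $H=(2|\mathcal V|+2)^a$, and let $n_0$ be the number of partial assignments of size at most $2a$.

**Theorem 2.** *Suppose that*
$$\Pr[\omega_v=c\mid\alpha]\le B\,\pi_v(c)\tag{5}$$
*for all $v\in\mathcal S$, all $c$, and all $\alpha$ of positive probability on fewer than $2a$ variables other than $v$. Then the matrix*
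$$\big(2^{-|\alpha\cup\beta|}\,y(\alpha\cup\beta)\big)_{|\alpha|,|\beta|\le a}$$
*is positive semidefinite with probability at least $1-2|\mathcal S|\,n_0\exp\big(-m/(8B^2H^{16})\big)$.*

We use the following case of the matrix Hoeffding inequality [15, Theorem 1.3]. If $Q_1,\dots,Q_m$ are i.i.d. symmetric $d\times d$ matrices with $0\preceq Q_e\preceq KI$, then
$$\Pr\Big[\tfrac1m\textstyle\sum_eQ_e\not\preceq\mathbb EQ_1+\delta I\Big]\le d\exp\big(-m\delta^2/(8K^2)\big).\tag{6}$$

*Proof.* Start with all $\eta_v\equiv1$, and sample the variables of $\mathcal S$ one at a time. For the current weights, let $\Lambda=(y(\alpha\cup\beta))_{|\alpha|,|\beta|\le a}$, and let $\Delta$ be its diagonal part. A row with $y(\alpha)=0$ is zero, and we omit such rows and columns. Put $\delta=H^{-3}$. After $e$ steps we maintain:

- (I1) $\sum_cy(\alpha\cup\{v\mapsto c\})\le2y(\alpha)$ whenever $|\alpha|<2a$ and $v\notin\operatorname{dom}\alpha$;
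- (I2) $\Lambda+e\delta\Delta\succeq0$.

Both hold initially, because $y$ then comes from a probability distribution. There are at most $(|\mathcal V|+1)^a$ domains of size at most $a$, so repeated use of (I1) gives
$$\sum_{|\beta|\le a}y(\alpha\cup\beta)\le H\,y(\alpha)\qquad(|\alpha|\le a).\tag{7}$$

*Step 1: preserving (I1).* Let $v$ be the next variable. Condition (I1) for $v$ follows from $\sum_c\eta_v(c)\Pr[\omega_v=c\mid\alpha]\le2$, which involves no other weights. By (5), the left side is an average of $m$ independent variables in $[0,B]$ with mean 1. By Hoeffding's inequality, the bound holds for all $\alpha$ except with probability $n_0e^{-2m/B^2}$.

*Step 2: preserving (I2).* Consider $\Lambda$ just before $v$ is sampled. Let block $0$ consist of the assignments that omit $v$, and block $c$ of those that map $v$ to $c$. Then $\Lambda_{cc'}=0$ for distinct values $c,c'$. By (I2),
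$$K_c:=\Lambda_{cc}+(e+1)\delta\Delta_c\succeq\delta\Delta_c\succ0.$$
Put $R_c=\Lambda_{0c}K_c^{-1}\Lambda_{c0}$. Adding $\delta\Delta_c$ to each block $c$ in (I2) and taking the Schur complement gives
$$\sum_cR_c\preceq\Lambda_{00}+e\delta\Delta_0.$$

Sampling multiplies both $\Lambda_{0c}$ and $K_c$ by $\eta_v(c)$, and leaves block $0$ unchanged. Taking the Schur complement again, (I2) holds with $e+1$ provided that
$$\sum_c\eta_v(c)R_c\preceq\sum_cR_c+\delta\Delta_0.\tag{8}$$
Put $Q_c=\Delta_0^{-1/2}R_c\Delta_0^{-1/2}/\pi_v(c)$. Then (8) says that the sample mean of $Q_c$ is at most its expectation plus $\delta I$.

We now bound $\|Q_c\|$. The matrix $\Lambda_{0c}$ has nonnegative entries. By (5) and (7), its row $\alpha$ sums to at most $B\pi_v(c)H\,y(\alpha)$. By (7), its column $\beta$ sums to at most $H\,y(\beta)$. The Cauchy–Schwarz inequality then gives, for all vectors $\phi,\psi$,
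$$(\phi^\top\Lambda_{0c}\psi)^2\le B\pi_v(c)H^2\,(\phi^\top\Delta_0\phi)(\psi^\top\Delta_c\psi).$$
Since $K_c^{-1}\preceq\delta^{-1}\Delta_c^{-1}$, it follows that $\|Q_c\|\le BH^2/\delta=BH^5$. By (6), inequality (8) fails with probability at most $n_0\exp(-m/(8B^2H^{16}))$.

Take a union bound over the $|\mathcal S|\le H$ steps. With the stated probability, the final matrix satisfies $\Lambda+H^{-2}\Delta\succeq0$.

*Step 3: removing the error.* Define
$$Z_{\alpha\beta}=2^{-|\operatorname{dom}\alpha\,\cup\,\operatorname{dom}\beta|},\qquad J_{\alpha\beta}=\mathbf 1[\operatorname{dom}\alpha=\operatorname{dom}\beta].$$
We claim that $Z\succeq H^{-2}J$. Given a vector $\phi$, put $\phi_A=\sum_{\operatorname{dom}\alpha=A}\phi_\alpha$ and $\Phi=\sum_A\phi_A\prod_{v\in A}\zeta_v$, where the $\zeta_v$ are independent fair bits. Then $\phi^\top Z\phi=\mathbb E\Phi^2$ and $\phi^\top J\phi=\sum_A\phi_A^2$.

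Expanding $\Phi$ in the orthonormal basis $\prod_{v\in S}(2\zeta_v-1)$ gives
$$\phi_A=2^{|A|}\sum_{S\supseteq A,\ |S|\le a}(-1)^{|S\setminus A|}\,\hat\Phi(S).$$
By Cauchy–Schwarz, $\sum_A\phi_A^2\le4^a(|\mathcal V|+1)^{2a}\,\mathbb E\Phi^2=H^2\,\mathbb E\Phi^2$. This proves the claim.

Entrywise products of positive semidefinite matrices are positive semidefinite. Also $\Lambda\circ J=\Delta$, because distinct assignments with the same domain conflict. Therefore
$$0\preceq(\Lambda+H^{-2}\Delta)\circ(Z-H^{-2}J)\preceq\Lambda\circ Z-H^{-2}\Delta+H^{-2}\Delta=\Lambda\circ Z.$$
The last matrix is the one in the statement. □

## 6 LOWER BOUND

We first build a template matrix that has a good summary, but in which small sets of columns are almost independent. We then replace each column by many independent random columns. This destroys the good summary, while Theorem 2 preserves a constant fraction of its value in the relaxation.

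Fix $k$ and $1\le a<l$. Put $L=l/a$, and take $q,\Gamma,\Gamma'$ from Section 3.2. Until Theorem 3, assume $\Gamma'\ge16$. Let $F$ be the largest power of two with $F^q\le k$, and put
$$\rho=\lfloor\Gamma'/16\rfloor,\qquad p=\rho/l,\qquad\theta=p/F.$$
These choices give
$$F\ge8\rho,\qquad k<(2F)^q,\qquad 8ap\le\tfrac12,\qquad\rho\,(8ap)^q=\frac{8^q\rho^{q+1}}{L^q}\le\frac1{32}.\tag{9}$$

### 6.1 Distribution of a Row

Generate $z\in\{0,1\}^l$ as follows. Put each coordinate into a set $S$ independently with probability $p$, and set $z_h=0$ outside $S$. Toss a coin that shows heads with probability $F^q/k$.

- If it shows heads and $|S|\le F$, choose a uniformly random injection $\tau:S\to\mathbb F_F$ and a uniformly random polynomial $P$ of degree less than $q$ over $\mathbb F_F$. For $h\in S$, set $z_h=\mathbf 1[P(\tau(h))=0]$.
- Otherwise, set $z_h=1$ independently with probability $1/F$ for each $h\in S$.

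Call this distribution $\nu$. Its probabilities are rational, and it is invariant under permutations of the coordinates. Mutual information $I$ and entropy $\mathrm{Ent}$ are measured in nats.

**Lemma 2.** *For $z\sim\nu$:*

- *(i) $\Pr[z_h=1]=\theta$;*
- *(ii) $\Pr[\sum_hz_h\ge\rho]\ge3/(8k)$;*
- *(iii) $I(z_h;z_A)\le(\ln F)/(2kl)$ whenever $h\notin A$ and $|A|\le2a$.*

*Proof.* The values of $P$ at up to $q$ distinct points are independent and uniform. It vanishes at more than $q$ points only if $P=0$, which has probability $F^{-q}$. Hence, for $T\subseteq[l]$,
$$0\le\Pr[z_h=1\text{ for all }h\in T]-\theta^{|T|}\le\mathbf 1[|T|>q]\;p^{|T|}/k.\tag{10}$$
This gives (i).

A binomial variable with an integer mean has that mean as a median [9]. With Markov's inequality, $\Pr[\rho\le|S|\le F]\ge\frac12-\frac18$. Given such an $S$, heads and $P=0$ occur together with probability $1/k$. This gives (ii).

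For (iii), put $n=4a$, which is at most $l$ because $L\ge16$. For $W\subseteq[n]$, let $\nu(W)$ be the probability that $W$ is exactly the set of ones in $[n]$. Let $\nu_0(W)=\theta^{|W|}(1-\theta)^{n-|W|}$. Inclusion–exclusion and (10) give
$$|\nu(W)-\nu_0(W)|\le\sum_{W\subseteq T\subseteq[n],\ |T|>q}p^{|T|}/k.$$
Also $\nu(W)\le p^{|W|}$ and $\nu_0(W)\ge\theta^{|W|}/2$. Since $F\ge8$, every nonempty $T\supseteq W$ satisfies
$$1+\ln\frac{\nu(W)}{\nu_0(W)}\le1+\ln2+|W|\ln F\le2|T|\ln F.$$

For $x>x_0>0$ we have $x\ln(x/x_0)\le(x-x_0)(1+\ln(x/x_0))$. Dropping its nonpositive terms, the relative entropy $D=\sum_W\nu(W)\ln(\nu(W)/\nu_0(W))$ therefore satisfies
$$D\le\frac{2\ln F}k\sum_{d>q}\binom nd\,d\,(2p)^d\le\frac{2\ln F}k\sum_{d>q}\frac{(8ap)^d}{(d-1)!}\le\frac{4\ln F}k(8ap)^{q+1}.$$

Let $I_d=I(z_{d+1};z_1,\dots,z_d)$. The chain rule gives $D=\sum_{d<n}I_d$, and $I_d$ is nondecreasing by symmetry. Using (9),
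$$I(z_h;z_A)\le I_{2a}\le\frac D{2a}\le\frac{16\ln F}{kl}\,\rho\,(8ap)^q\le\frac{\ln F}{2kl}.\qquad\square$$

### 6.2 Template

Let $N$ be a multiple of the common denominator of the probabilities of $\nu^{\otimes k}$. The *template* has $N$ rows and one column for each slot. It contains each pattern $z\in(\{0,1\}^l)^k$ exactly $N\nu^{\otimes k}(z)$ times.

Label each row by a group in which it has the most ones. Let $n_{jh}$ count the rows labeled $j$ that have a one in column $(j,h)$. By Lemma 2(ii),
$$\sum_{j,h}n_{jh}\ge(1-e^{-3/8})\rho N\ge\rho N/4.\tag{11}$$

Now permute the rows uniformly at random. Let $\omega_{jh}\in\{0,1\}^N$ be the resulting column $(j,h)$, and let $\omega_i$ be the label of the row in position $i$. Every $\omega_{jh}$ has the same marginal $\pi$, which is uniform on the vectors with $\theta N$ ones.

**Lemma 3.** *With $\mathcal S$ the set of slots, these variables satisfy (5) for*
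$$B=(N+1)^{2a+4^a}F^{N/(2kl)}.$$

*Proof.* Split $\alpha$ into its part $\alpha'$ on a set $A$ of slots and its part $\alpha''$ on users. Classify the template rows by their pattern on $A$. Given $\alpha'$, each class is sent to a fixed set of positions, by independent uniform bijections.

Any feasible choice of rows for $|\alpha''|$ given positions then has conditional probability at least $N^{-|\alpha''|}$. Thus $\Pr[\alpha''\mid\alpha']\ge N^{-2a}$, and
$$\Pr[\omega_v=c\mid\alpha]\le N^{2a}\Pr[\omega_v=c\mid\alpha'].$$

Suppose class $e$ has $N_e$ rows, of which $N_e'$ have a one in column $v$. Given $\alpha'$, the column $\omega_v$ is uniform on $\prod_e\binom{N_e}{N_e'}$ vectors. There are at most $4^a$ classes. For $z\sim\nu^{\otimes k}$, the standard entropy bounds on binomial coefficients [6, Chapter 11] give
$$\prod_e\binom{N_e}{N_e'}\ge(N+1)^{-4^a}\exp\big(N\,\mathrm{Ent}(z_v\mid z_A)\big),\qquad\frac1{\pi(c)}\le\exp\big(N\,\mathrm{Ent}(z_v)\big).$$
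Hence $\Pr[\omega_v=c\mid\alpha']/\pi(c)\le(N+1)^{4^a}\exp(N\,I(z_v;z_A))$. Different groups are independent under $\nu^{\otimes k}$, so Lemma 2(iii) completes the proof. □

### 6.3 Integrality Gap

**Theorem 3.** *For all $k\ge1$ and $1\le a<l$, with $\Gamma=\Gamma(k,l/a)$ and $q=q(k,l/a)$, some 0/1 matrix satisfies*
$$\frac{\mathrm{SOS}_a}{f^*}\ge\frac{\Gamma}{2^{11}\,q\,\log_2(2\Gamma)}.$$

*Proof.* If $\Gamma'<16$, then $\Gamma<32$ and the claim is trivial. Otherwise let $N\to\infty$ through admissible values, with $k,l,a$ fixed. Asymptotic constants in this proof may depend on $k,l,a$.

For the variables of Section 6.2, we have $H=N^{O(1)}$ and $n_0=e^{O(N)}$. Put $m=\lceil B^2H^{16}N^2\rceil$. For each slot, create $m$ items whose columns are independent samples from $\pi$, and one item whose column is zero. The resulting matrix has $M=kl(m+1)$ columns, so
$$M^{kl}\le N^{O(1)}F^N.\tag{12}$$

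*The relaxation is large.* By Lemma 3, the conclusion of Theorem 2 holds with probability $1-o(1)$. Assume that it does.

Consider an auxiliary product space. Each slot takes one of its sampled vectors or a blank symbol, and each user takes a group or a blank symbol. The indicators $\mathbf 1_\alpha$ of blank-free partial assignments of size at most $d$ form a basis for the functions of degree at most $d$. We may therefore define
$$\tilde{\mathbb E}[\mathbf 1_\alpha]=2^{-|\alpha|}y(\alpha)\qquad(|\alpha|\le2a).$$
Property (P1) is immediate, and (P2) is Theorem 2.

Map this space to the GUM variables, one coordinate at a time. A sampled vector becomes a fixed item of that slot with that column. A blank slot becomes its own zero item, and a blank user joins group 1. Composition with this map does not increase degree. Different slots use disjoint sets of items, so (P3) holds.

Blank users contribute nonnegatively to the objective. Indeed, the indicator that user $i$ is blank and slot $v$ holds $c$ has pseudo-expectation $(\frac12-\frac14)\,y(v\mapsto c)\ge0$. So slot $v=(j,h)$ contributes at least
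$$\frac14\sum_c\eta_v(c)\pi(c)\;\mathbb E\Big[\sum_ic_i\mathbf 1[\omega_i=j]\ \Big|\ \omega_v=c\Big]=\frac{n_{jh}}4.$$
Here the inner sum equals $n_{jh}$ for every permutation, and $\sum_c\eta_v(c)\pi(c)=1$. By (11), $\mathrm{SOS}_a\ge\rho N/16$.

*The optimum is small.* Put $\lambda=(q+1)\lceil\log_2(4\rho)\rceil\ge4$. A summary and an assignment of users to its lists select $lN$ entries of the matrix. Any $d$ fixed entries are all ones with probability at most $\theta^d$. So the selected entries contain at least $\lambda N$ ones with probability at most
$$\binom{lN}{\lambda N}\theta^{\lambda N}\le\Big(\frac{e\rho}{\lambda F}\Big)^{\lambda N}\le(\rho/F)^{\lambda N}\le(2F)^{-(q+1)N}.$$
The last step uses $(F/\rho)^{\lceil\log_2(4\rho)\rceil}\ge(F/\rho)\cdot2\rho$.

By (9) and (12), the number of such selections is at most
$$M^{kl}k^N\le N^{O(1)}\,2^{-N}(2F)^{(q+1)N}.$$
Hence $f^*<\lambda N$ with probability $1-o(1)$.

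For large $N$ both conclusions hold together, and the gap is at least $\rho/(16\lambda)$. Lemma 1 gives $\Gamma/64\le\rho\le\Gamma/8$. Thus $\lambda\le2q\log_2\Gamma$, and the bound follows. □

### 6.4 Summary

Theorem 3 and Corollary 1(iii) together give, for $q+2\le a<l$,
$$\frac{\Gamma}{2^{11}q\log_2(2\Gamma)}\le\mathrm{gap}_a(k,l)\le22q\,\Gamma,\qquad\text{where }q\le1+2\log_2\Gamma.$$

**Corollary 2.**

- *(i) Fix $\kappa>0$ and an integer $a\ge\kappa+3$, and let $k=\lceil l^\kappa\rceil$. As $l\to\infty$, the gap lies between $\Omega(l^{\gamma(\kappa)}/\log l)$ and $O(l^{\gamma(\kappa)})$. On nonnegative matrices, Algorithm 1 achieves ratio $O(l^{\gamma(\kappa)})$ in polynomial time.*
- *(ii) For every $C$ there are $k_0$ and $\varepsilon>0$ such that $\mathrm{gap}_a(k,l)>C$ whenever $k\ge k_0$ and $1\le a\le\varepsilon l$.*

*Proof.* In (i), we have $q\le\kappa+1$ for large $l$, and $\Gamma(k,l/a)=\Theta(l^{\gamma(\kappa)})$. For the algorithm, use Corollary 1(ii) with $s=1$. Part (ii) follows from Theorem 3, Lemma 1(iii), and the bound $\Gamma(k,L)\ge\min\{k,\sqrt L\}$. □

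## 7 CONCLUSION

Restricting Greedy to the top items of a few reweighted user populations gives a tradeoff between time and utility for nonnegative GUM. Beyond its first few levels, the SOS hierarchy has the same tradeoff up to polylogarithmic factors. Within this hierarchy, a constant ratio for all $k$ requires a level linear in $l$.

Two questions remain. The first is whether the same staircase limits all polynomial-time algorithms under a standard complexity assumption. The second concerns instance size. Our hard matrices have $N$ very large in terms of $k$ and $l$, and $M$ exponential in $N$, so they leave room for better guarantees that depend on $M$.
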